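# Bayesian Network Classifiers over Missing Data: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A test point is *certifiably robust* if all completions of an incomplete training set lead to the same prediction. For Naive Bayes this can be decided in linear time. We determine how far tractability extends among all Bayesian network classifiers. We define the *width* of a network and prove that, for every class of networks closed under deleting features: (i) if the width is bounded, certification and optimal poisoning of a single test point take polynomial time; and (ii) otherwise, certification is coNP-complete. The reduction is non-uniform only when it must be told how the long paths of the class are oriented. In particular, certification is coNP-complete for tree-augmented Naive Bayes, even when the tree is a star or a Markov chain. On stars, poisoning a single test point is already NP-complete.

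## 1 Introduction

Cleaning a training set is expensive, and it is unnecessary when no way of filling in the missing values changes the prediction of interest (Karlaš et al., 2020). Bian et al. (2024), building on Ramoni and Sebastiani (2001a), show that for the Naive Bayes Classifier (NBC) this condition can be tested as fast as the classifier can be trained. They also compute the fewest cells an attacker must erase to destroy it. They ask for a theory covering more complex classifiers.

NBC is the simplest Bayesian network classifier. The others allow arcs between features and are also trained by counting (Friedman et al., 1997). This suggests the following question:

> *Which dependencies between features can a classifier model while its predictions remain efficiently certifiable?*

The algorithm for NBC inspects two extreme completions per label, in which the missing cells all agree or all disagree with the test point. Two arcs are enough to break this method.

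**Example 1.1.** Take features $(z,a,b)$, arcs $z\to a$ and $z\to b$, and the test point $(1,1,1)$. The score of a label is $N(z,a)N(z,b)/N(z)$, where $N$ counts its rows that agree with the test point on the given features.

Label 1 has rows $(1,1,1)$, $(\mathtt{NULL},1,1)$ and $(\mathtt{NULL},0,0)$. Label 2 has rows $(1,1,1)$, $(1,1,0)$ and $(1,0,0)$, and scores $2/3$. In the two extreme completions label 1 wins, with scores $4/3$ and $1$. If the missing cells are $0$ and $1$ respectively, it scores $1/2$ and loses.

We study both problems of Bian et al., with the network as part of the input.

**Decision Problem:** Does the test point receive the same prediction in every completion?

**Data Poisoning Problem:** How few cells of a complete dataset must be erased to make the answer negative?

**Contributions.**

- We classify the Decision Problem for every class of networks closed under deleting features (Theorem 3.1). One easily computed parameter, the width, separates the tractable classes from the hard ones.
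- For the standard model families the criterion is simple (Corollary 3.2). With bounded in-degree, the connected components must have bounded size. For decomposable models, they must have boundedly many maximal cliques. Bounded treewidth does not suffice, since Markov chains are hard.
- We solve the Data Poisoning Problem optimally at bounded width, and prove it NP-complete for stars (Section 4).

## 2 Preliminaries

**Data Model.** A dataset is a bag of $n$ labeled rows over a set $V$ of features. Cells may be $\mathtt{NULL}$, but labels and the test point $\mathbf t$ are complete. Each feature has a finite domain containing its test value and at least one other value. A *possible world* replaces each $\mathtt{NULL}$ by a domain value. A complete row *matches* $S\subseteq V$ if it agrees with $\mathbf t$ on $S$.

**Bayesian Network Classifiers.** A *network* is a directed acyclic graph $G$ on $V$. The label is an implicit extra parent of every feature. Write $\mathrm{pa}(v)$ for the parents of $v$ in $G$, and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its family. Adjacency, cliques and components refer to the underlying undirected graph.

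Let $N(S)$ be the number of rows with label $l$ that match $S$. The *support* of $l$ is
$$\Psi_l=N(\emptyset)\prod_{v\in V}\frac{N(\mathrm{fa}(v))}{N(\mathrm{pa}(v))},\tag{1}$$
taken to be zero if a numerator vanishes. This is $n$ times the estimated probability of $(l,\mathbf t)$. NBC is the network with no arcs. Tree-augmented Naive Bayes (TAN) is the case of a rooted tree.

**Certifiable Robustness.** The point $\mathbf t$ is *certifiably robust* if one label has strictly the largest support in every possible world.

**Width.** A feature is *exposed* if its family is not the parent set of any feature. The *width* of $G$ is the largest number of exposed features in a component. Disjoint unions of cliques, including NBC, have width 1. A directed path on $d\ge2$ features has width $d-1$.

**Problem Definitions.** A class $\mathcal G$ of networks is *hereditary* if it is closed under induced subgraphs. Given $G\in\mathcal G$, a dataset and $\mathbf t$, the problem $\mathsf{CR}(\mathcal G)$ asks whether $\mathbf t$ is certifiably robust. Given a complete dataset, $\mathsf{CR}^\dagger(\mathcal G)$ asks for the fewest cells whose erasure makes $\mathbf t$ non-robust.

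## 3 Decision Algorithms and the Dichotomy

**Theorem 3.1.** *Let $\mathcal G$ be a hereditary class of networks.*

1. *If $\mathcal G$ has bounded width, then $\mathsf{CR}(\mathcal G)$ is in P.*
2. *Otherwise $\mathsf{CR}(\mathcal G)$ is coNP-complete under non-uniform polynomial-time reductions, even with binary features and two labels. Hence it is not in P unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*The reduction is uniform if $\mathcal G$ contains all directed paths, or only finitely many paths. Part 2 also holds under Laplace smoothing.*

A network is *decomposable* if every parent set is a clique.

**Corollary 3.2.** *Let $\mathcal G$ be hereditary.*

1. *Suppose its networks are decomposable. Then $\mathsf{CR}(\mathcal G)$ is in P if their components have boundedly many maximal cliques, and coNP-complete otherwise. In particular, TAN is coNP-complete on stars and on directed paths.*
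2. *Suppose its networks have bounded in-degree and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Then, with or without Laplace smoothing, $\mathsf{CR}(\mathcal G)$ is in P if and only if their components have bounded size.*

The proof of the corollary is in Appendix A.1.

### 3.1 Bounded Width

Let $\Psi_l^\downarrow(b)$ and $\Psi_l^\uparrow(b)$ be the least and greatest support of $l$ obtainable by filling in the missing cells and altering at most $b$ observed cells.

**Lemma 3.3.** *For a network of width $w$, all these values can be computed in time $(n+1)^{O(w)}$ times a polynomial in the input size.*

*Proof.* Consider the factors of (1) belonging to one component. For each unexposed $v$, choose $v'$ with $\mathrm{pa}(v')=\mathrm{fa}(v)$. Distinct features have distinct families, so this map is injective. After cancellation, at most $w$ numerators and $w$ denominators remain. Iterating the map shows that every family lies in the family of an exposed feature. The remaining counts therefore also determine whether any numerator vanishes.

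A *pattern* specifies which of these at most $2w$ sets a row matches. We find the cheapest way to give a row a pattern as follows. All cells in the union $U$ of the prescribed sets must match. Missing cells outside $U$ are made to mismatch. Each unwanted set that is still matched must be hit by an alteration outside $U$. This hitting set problem has at most $2w$ sets and is solved by dynamic programming over their subfamilies.

Now process the rows in turn, storing the least cost of each of the at most $(n+1)^{2w}$ count vectors. This gives the extreme values of the component's factor for each budget. Different components use disjoint cells and have nonnegative factors, so a dynamic program over the total budget combines them. ∎

Different labels use disjoint rows. Thus, as for NBC, $\mathbf t$ is certifiably robust exactly when some $l$ has $\Psi_l^\downarrow(0)>\Psi_{l'}^\uparrow(0)$ for all $l'\ne l$. This proves part 1.

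### 3.2 Unbounded Width

**Definition 3.4.** An *obstruction of order $k$* is one of the following networks.

- A *star* with $k$ leaves, whose arcs all leave the center or all enter it.
- A *corona*: a $k$-clique with a pendant child attached to each vertex.
- A *cocktail party*: vertices $c_1,q_1,\dots,c_k,q_k$, with all pairs adjacent except the pairs $c_i,q_i$.
- An *alternating clique*: a clique $t_1\to\dots\to t_k$ and a set $Z$ of at most $k$ further vertices. No arc goes from the clique to $Z$, and $t_i$ has a parent in $Z$ exactly when $i$ is even.
- A *half graph*: a clique $C=\{c_1,\dots,c_k\}$ and a clique $q_1\to\dots\to q_k$. The arcs between them are $c_i\to q_j$ for $i\le j$ (*rising*), or $c_i\to q_j$ for $i\ge j$ (*falling*).
- A *path* on $k$ vertices, with any orientation.

**Lemma 3.5.** *For every $k$, each network of sufficiently large width has an induced obstruction of order $k$. Unless it is a path, this obstruction can be taken from one of finitely many explicit sequences.*

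**Lemma 3.6.** *There is a polynomial $p$ with the following property. Given a Boolean formula $\varphi$ and an obstruction of order $p(|\varphi|)$, one can construct in polynomial time an instance, on an induced obstruction of the same kind, that is non-robust exactly when $\varphi$ is satisfiable. It has binary features and two labels. The same holds under Laplace smoothing.*

Lemma 3.5 is proved in Appendix A.2, and Lemma 3.6 in Appendices A.3–A.8. The idea for Lemma 3.6 is to add a small fraction of incomplete rows to a large complete dataset. We choose the dataset so that several completions of each row have the same first-order effect on $\log\Psi$. The second-order term then decides robustness, and we make it encode an NP-hard quadratic program.

*Proof of Theorem 3.1, part 2.* Two possible worlds witness non-robustness, so the problem is in coNP. By Lemma 3.5, $\mathcal G$ contains an obstruction of every order. Give one to Lemma 3.6 as advice.

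If $\mathcal G$ contains all directed paths, no advice is needed. If it contains finitely many paths, then by heredity it contains one entire explicit sequence, and again no advice is needed. ∎

## 4 Data Poisoning Algorithms

**Theorem 4.1.** *If $\mathcal G$ has bounded width, then $\mathsf{CR}^\dagger(\mathcal G)$ is solvable in polynomial time.*

*Proof.* If the complete dataset has no strict winner, the answer is zero. Otherwise let $l^*$ be the winner. The original dataset remains a possible world after any erasure. So erasing a set of cells succeeds exactly when some alteration of those cells gives $\Psi_{l^*}\le\Psi_l$ for some $l\ne l^*$. The optimum is the least $b+b'$ with $\Psi^\downarrow_{l^*}(b)\le\Psi^\uparrow_l(b')$ for some $l\ne l^*$. Lemma 3.3 computes it. ∎

For NBC, hardness requires several test points (Bian et al., 2024). One shared parent removes this requirement.

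**Theorem 4.2.** *For TAN on a star, with one test point, deciding whether a given number of erasures suffices is NP-complete.*

The proof is in Appendix B.

## 5 Related Work

**Certifiable Robustness.** Karlaš et al. (2020) study certain predictions for nearest neighbors, and Fan and Koutris (2022) prove a dichotomy for that classifier over inconsistent data. The closest work is Bian et al. (2024). We use their two problems and their reduction from erasing cells to altering them.

**Bayesian Networks and Missing Data.** Ramoni and Sebastiani (2001b) bound each parameter separately over all completions. Corani and de Campos (2010) give an efficient conservative treatment of missing training data for a set-valued variant of TAN. By our results, no polynomial-time certificate for ordinary TAN is exact unless P = NP.

Earlier hardness results concern missing values in the test point (Antonucci and Zaffalon, 2005) or inference with independently varying probability tables (Mauá et al., 2014). Here the test point is fully observed. Hardness arises because different tables are estimated from the same rows.

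**Techniques.** The exponents that survive cancellation in (1) are essentially the standard imset of Studený (2005). An unexposed feature is the tail of a covered arc in the sense of Chickering (1995). Step 1 of Appendix A.2 is a Ramsey-type theorem found in Choi et al. (2018), and we include its short proof. Enforcing integrality by a penalty $x(1-x)$ is standard in quadratic programming. The NP-complete problems we use are in Garey and Johnson (1979).

## 6 Conclusion, Limitations, and Future Work

Bounded width characterizes efficient certification for hereditary classes of Bayesian network classifiers. The results concern worst-case complexity, and we report no experiments. The network is given, and is not relearned in each world.

For poisoning we prove tractability at bounded width and hardness for stars, but not a full classification. Our reductions have inverse-polynomial margins, so certification under a constant margin is another natural next question.

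## A Missing Details in Section 3

### A.1 Proof of Corollary 3.2

In a decomposable network every family is a clique. Each maximal clique is the family of its last vertex, and that vertex is exposed.

Conversely, suppose $\mathrm{fa}(v)$ is not maximal. Let $v'$ be the topologically first vertex extending it, so that $\mathrm{fa}(v)\subseteq\mathrm{pa}(v')$. Any other parent of $v'$ would be an earlier such vertex. Hence $v$ is unexposed, and exposed vertices correspond to maximal cliques. Also, a decomposable path consists of at most two directed paths, so the reduction is uniform.

If the in-degree is at most $\Delta$, a component with $w$ exposed vertices has between $w$ and $w(\Delta+1)$ vertices, because their families cover it. With smoothing and bounded components, Lemma 3.3 can track all family and parent counts without cancellation. ∎

### A.2 Proof of Lemma 3.5

We may assume that $G$ is connected.

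**Step 1: large independent sets.** Ignore directions, and suppose there is no induced path, star or corona of order $2k$. A breadth-first search then has fewer than $2k$ levels. We bound the independence number of each level by induction.

Let $I$ be independent in one level, and let $D$ be a minimal subset of the previous level dominating $I$. Each vertex of $D$ has a private neighbor in $I$, so $D$ has no $2k$-clique. The induction hypothesis and Ramsey's theorem bound $|D|$. Each vertex of $D$ has fewer than $2k$ neighbors in $I$, which bounds $|I|$.

So a large independent set forces one of the three undirected graphs. In a star or corona, keep $k$ pendant edges with the same direction. This gives a star, a corona, or a clique with pendant parents. The last contains an alternating clique.

**Step 2: bounded independence number.** Fix a topological order. Sinks are independent, so there are many exposed non-sinks. By Ramsey's theorem, many of them form a clique $a_1<a_2<\cdots$. Let $b_i$ be the first child of $a_i$. After discarding every second index, $a_1<b_1<a_2<b_2<\cdots$.

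Since $a_i$ is exposed, some $c_i$ belongs to exactly one of $\mathrm{fa}(a_i)$ and $\mathrm{pa}(b_i)$. Then $c_i<b_i$, so $c_i$ is not a child of $a_i$. Hence $c_i$ is a parent of one of $a_i,b_i$, called $p_i$, and is nonadjacent to the other, called $q_i$.

By Ramsey's theorem, pass to a long subsequence in which the equalities and arcs among $a_i,b_i,c_i,a_j,b_j,c_j$ are the same for all $i<j$. The $b_i$ form a clique, since they cannot be independent.

*Case A: the $a_i$ and $b_i$ do not together form a clique.* For $i<j$, at most one of the arcs $a_i\to b_j$ and $b_i\to a_j$ is present.

- If the first is present, the two sequences form a rising half graph.
- If the second is present, $(b_{2i-1})$ and $(a_{2i})$ form one.
- If neither is present, the $b_i$ with $Z=\{a_2,a_4,\dots\}$ form an alternating clique.

*Case B: they form a clique.* No $c_i$ belongs to this clique. If $c_i$ is a parent of exactly one of $p_j,q_j$ for $j>i$, then $Z=\{c_1\}$ gives an alternating clique. Otherwise the $c_i$ are distinct, so they form a clique, and two possibilities remain.

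- *$c_i$ is a parent of both.* If $c_i$ is also adjacent to $q_j$ for $j<i$, the $c_i$ and $q_i$ form a cocktail party. If not, $(c_i)$ and $(q_{i+1})$ form a rising half graph.
- *$c_i$ is a parent of neither.* Consider $j<i$. If $c_i\to p_j$, the $c_i$ and $p_i$ form a falling half graph. If $p_j\to c_i$, then $(p_{2i-1})$ and $(c_{2i})$ form a rising one. If they are nonadjacent, the $p_i$ with $Z=\{c_2,c_4,\dots\}$ form an alternating clique.

Every obstruction found, other than a path, is determined by its order and finitely many choices. ∎

### A.3 From Quadratic Programs to Datasets

Identify a complete row with the set $X$ of features it matches. We temporarily give rows nonnegative real masses. Formula (1) still applies and is homogeneous of degree one.

A *gadget* consists of incomplete rows with masses $K_r$ and a list of feature sets $S$. Each listed set has an integer exponent $u_S$, a *weight* $\omega_S>0$ and a *tilt* $\tau_S$. We require two properties.

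- **(G1)** For small $\varepsilon>0$ we can construct a complete weighted dataset, the *background*, in which each listed $S$ is matched by mass $\mu(S)=1/(\omega_S+\varepsilon\tau_S/2)$, and the row $V$ has positive mass.
- **(G2)** When the incomplete rows are added to the background at any scale, either $\Psi$ or $1/\Psi$ equals $\prod_S N(S)^{u_S}$ times a factor independent of their completions.

The *gain* of a complete row $X$ is $\lambda(X)=\sum_{S\subseteq X}u_S\omega_S$. The *options* of an incomplete row are its completions of maximum gain. An *allocation* spreads the mass of each incomplete row over its options. If $\Delta_S$ is the allocated mass matching $S$, put
$$Q=\sum_S u_S\bigl(\tau_S\Delta_S-\omega_S^2\Delta_S^2\bigr).\tag{2}$$

In all our gadgets, sizes, masses, exponents, weights, inverse weights and tilts are polynomially bounded. The permitted range of $\varepsilon$, the mass of $V$, and the gain lost by a non-option are at least inverse polynomial. We often omit known additive constants in $Q$.

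**Lemma A.1.** *Given a gadget, a polynomially bounded $\theta$ and an inverse-polynomial $\zeta>0$, one can construct in polynomial time a two-label instance that is non-robust if $\max Q\ge\theta+\zeta$ and robust if $\max Q\le\theta$. This also holds under Laplace smoothing.*

*Proof.* Here $O(\cdot)$ hides polynomial factors independent of $\varepsilon$ and of the scale $M$ chosen below.

Let $x$ spread the masses over arbitrary completions, and let $\Lambda(x)$ be its total gain. Let $\Psi(x)$ be the support of the background plus $\varepsilon x$. Expanding the logarithms in (G2) gives
$$\pm\log\Psi(x)=\text{const}+\varepsilon\Lambda(x)+\tfrac{\varepsilon^2}{2}Q(x)+O(\varepsilon^3).$$
Moving mass $m$ from non-options to options raises $\Lambda$ by at least $m/\mathrm{poly}$ and changes $Q$ by $O(m)$. For small inverse-polynomial $\varepsilon$, the expression $\varepsilon\Lambda+\varepsilon^2Q/2$ is therefore maximized at an allocation. All allocations have the same $\Lambda$.

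Let $x^0$ put each row on one option. If $Q(x^0)>\theta$, output a trivial non-robust instance. Otherwise set
$$\nu=\tfrac{\varepsilon^2}{2}\bigl(\theta+\zeta/2-Q(x^0)\bigr).$$
Label 1 receives the background and the incomplete rows with masses $\varepsilon K_r$. Label 2 receives the background plus $\varepsilon x^0$, scaled by $1\pm\nu$ with the same sign as above. Multiply all masses by $M$ and round down.

Every world corresponds to some $x$, up to an error $O(1/M)$ in the log-supports. Conversely, by Carathéodory's theorem some optimal allocation uses polynomially many options, so it corresponds to a world with the same error. Every count is at least $M/\mathrm{poly}$, so smoothing also contributes only $O(1/M)$. Choose $\varepsilon$ and then $M$ so that all errors total less than $\varepsilon^2\zeta/8$.

If $\max Q\le\theta$, then $\pm\log(\Psi_1/\Psi_2)<0$ in every world. If $\max Q\ge\theta+\zeta$, this quantity is negative at $x^0$ and positive at an optimal allocation. ∎

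It remains to show, for each obstruction, that $\max Q$ is NP-hard to approximate within an inverse-polynomial additive error.

Call a gadget *binary* if each row has two options, identifying options that give the same counts. Let $x_r\in[0,K_r]$ be the mass on the second option. Call the gadget *free* if tilts can give $Q$ any polynomially bounded linear part in $x$. For a free binary gadget we need only compute the quadratic part. By translation, the variables may then range over any polynomially bounded box.

We use Exact Cover by 3-Sets (X3C) with elements $1,\dots,n$ and triples $E_1,\dots,E_s$. We assume that $s\ge2$, that $3$ divides $n$, and that every element occurs.

### A.4 Stars and Coronas

We reduce from Clique. The input graph has $k$ vertices and adjacency matrix $A$, and the target size is $h$, with $2\le h\le k$. Put $a=8k^3$. For each vertex $r$, let $B_r$ consist of its incident edges and enough private items to make $|B_r|=a$. Let $B=\bigcup_r B_r$ and $m=|B|$, so $a+1<m\le ka$. Identify $B$ with the leaves of the star or the clique of the corona. Each $r$ gets one row of mass 1.

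*Star with arcs leaving the center $z$.* Here $1/\Psi\propto N(z)^{m-1}/\prod_b N(z,b)$. Give $\{z\}$ weight 1 and each $\{z,b\}$ weight $\beta=(m-1)/a>1$. Row $r$ has $z$ missing and matches exactly the leaves in $B_r$. Both completions have gain zero. Since $\mu(z,b)<\mu(z)$, nested rows containing $z$ form a background.

*Star with arcs entering the center, and corona.* Row $r$ is missing on $B_r$, matches $B\setminus B_r$, and mismatches everything else. Then $1/\Psi$ for the star, and $\Psi$ for the corona, is proportional to $N(B)/\prod_bN(b)$. Give $B$ weight $a$ and the singletons weight 1. The options match all or none of $B_r$. The background uses $V$ and singletons.

Tilting private items makes these gadgets free. Write $|x|=\sum_r x_r$. The quadratic part is a positive multiple of $x^\top(aI+A)x-g|x|^2$, where $g=a^2/(m-1)$ or $g=a^2$. In either case $g\ge8k^2$. We can therefore maximize
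$$f(x)=x^\top Ax-a\sum_rx_r(1-x_r)-g(|x|-h)^2.$$

An $h$-clique gives $h(h-1)$. Suppose there is none. Let $\hat x$ be the nearest binary vector to $x$, and $\xi=\|x-\hat x\|_1$. Then
$$f(x)\le\hat x^\top A\hat x+2k\xi-a\xi/2-g(|x|-h)^2.$$
If $|\hat x|=h$, this is at most $h(h-1)-2$. Otherwise $\xi\ge1/2$ or $\bigl||x|-h\bigr|\ge1/2$, and it is at most $0$. ∎

### A.5 Cocktail Parties and Alternating Cliques

Both reductions are from X3C.

**Cocktail party.** Keep the topologically last vertex $z$ and $s$ pairs $c_j,q_j$ not containing it. List all families with exponent $1$ and all parent sets with exponent $-1$. Use weights 1, tilts 0, and the single background row $V$.

Let $\mathrm{src}(Y)$ be the number of sources of $G[Y]$. A row mismatching exactly $Y$ has gain $-\mathrm{src}(Y)$. Expanding the squares in (2) gives
$$Q=\sum_{Y,Y'}\mathrm{mass}(Y)\,\mathrm{mass}(Y')\,\mathrm{src}(Y\cup Y').$$

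Each element $e$ gets two rows of mass 1. One is missing on $\{c_j:e\in E_j\}$ and the other on $\{q_j:e\in E_j\}$. Both mismatch $z$ and match the rest. Every resulting $Y$ is a nonempty clique, so every completion is an option.

A union $Y\cup Y'$ has one source unless the first vertices of $Y$ and $Y'$ are a pair $c_j,q_j$. In that case it has at most two, and $\{c_j,z\}\cup\{q_j,z\}$ has two. Hence
$$\max Q=(2n)^2+2\max\sum_jx_jy_j,$$
where $x_j$ and $y_j$ are the masses choosing $\{c_j,z\}$ and $\{q_j,z\}$. By bilinearity, the maximum is attained with no row split. Since $x_j,y_j\le3$ and both vectors sum to $n$, it is an integer at most $3n$. Equality requires $x_j=y_j\in\{0,3\}$ for all $j$, which is possible exactly when there is an exact cover.

**Alternating clique.** Use order $4s+2$, and let $T_i=\{t_1,\dots,t_i\}$. All rows match all or none of $Z$. The incomplete rows match $Z$ and have an observed mismatch in the clique. Therefore
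$$\Psi\propto\prod_{i=1}^{4s+1}\left(\frac{N(T_i)}{N(Z\cup T_i)}\right)^{(-1)^{i+1}}.$$
Give $T_i$ weight 1 and tilt $Hi$. Give $Z\cup T_i$ weight 2 and tilt $Hi+\gamma_i$.

For arbitrary $\gamma_i$ and $H>\max_i|\gamma_i|$, both $\mu(Z\cup T_i)$ and $\mu(T_i)-\mu(Z\cup T_i)$ decrease in $i$ when $\varepsilon$ is small. So the rows $T_i$, $Z\cup T_i$ and $V$ form a background. The tilts add an arbitrary linear function of the $\Delta_{T_i}$ to $Q$.

Say that a row *exits* at $j$ if its first mismatch is $t_j$. Its gain depends only on the parity of $j$. Missing cells followed by one observed mismatch allow exactly any chosen set of exits.

Element $e$ gets a row with exits $\{4j:e\in E_j\}$. Triple $j$ gets a row with exits $4j-1$ and $4j+1$. All masses are 1. Let $x_j$ and $y_j$ be the masses exiting at $4j$ and $4j+1$.

An ordered pair of exits contributes 3 to the quadratic part of (2) if their minimum is even, and 0 otherwise. So that part is $3n^2+6\sum_jx_j(y_j+s-j)$. Choose tilts giving
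$$Q=6\sum_jy_j(x_j-2).$$
Again no row need be split. The maximum is six times the largest possible number of indices with $x_j=3$. It equals $2n$ if there is an exact cover, and is at most $2n-6$ otherwise. ∎

### A.6 Wires and Rising Half Graphs

In half graphs and paths, rows interact along a line. We use auxiliary variables, called *mediators*, to copy bits along this line.

**Lemma A.2.** *Fix $g\ge0$, $\rho>0$ and $\sigma\in\{\pm1\}$. Suppose that for all $k,L$ and all sufficiently small inverse-polynomial unit fractions $\delta$, we can build a free binary gadget of size $\mathrm{poly}(k,L,1/\delta)$ as follows.*

*Its variables are mediators and probes $x_{\ell,v}$, with layers $\ell\le L$ and wires $v\le k$. Maximizing its quadratic part over the mediators gives $x^\top Mx$, at a polynomially bounded maximizer. With $O(\cdot)$ hiding polynomials in $k$ and $L$:*

1. *Diagonal entries of $M$ are nonnegative.*
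2. *Entries between consecutive probes of a wire have sign $\sigma$ and magnitude $\Omega(1/\delta)$.*
3. *Entries between distinct probes of a layer are $-g-\rho+O(\delta)$.*
4. *Entries between layers at distance at least two are $-g+O(\delta)$.*
5. *All other entries are $O(1)$.*

*Then approximating $\max Q$ within some additive constant is NP-hard.*

*Proof.* We reduce from Independent Set in a cubic graph with $k$ vertices and target $h$. Assign one even layer to each edge. In that layer, the probes of its two endpoints are *special* and range over $[0,1]$. All other probes range over $[0,\eta]$. The mediators have no linear terms, and their box contains the maximizer.

By condition 1, some optimum has every probe at an endpoint. Record the endpoints by bits $z_{\ell,v}$. On such points, linear terms cancel the diagonal. They also turn each product in condition 2 into a penalty of size $\Omega(\eta^2/\delta)$. This penalty is charged for unequal bits if $\sigma=1$, and for equal bits if $\sigma=-1$.

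Let $Z$ be the sum of the special bits, and $E$ the number of layers with both special bits set. With further linear terms, the rest of the objective is
$$-g(Z-3h)^2-2\rho E+\rho Z/3+O(\eta+\delta).$$
Choose $\eta$ and then $\delta$ so that the error is below $\rho/4$ and no optimum pays a penalty. Each wire is then constant on the even layers. The bits describe a vertex set $I$ spanning $E$ edges, and up to the error the value is
$$-9g(|I|-h)^2+\rho(|I|-2E).$$
An independent set of size $h$ gives $\rho h$. If there is none, then $|I|-E\le h-1$ for every $I$, so the expression is at most $\rho(h-1)$. ∎

**The gadget.** In a rising half graph of order $m$, put $P_j=\mathrm{pa}(q_j)$ and $F_j=\mathrm{fa}(q_j)$. Then
$$P_1\subset F_1\subset P_2\subset\dots\subset F_m=V,\qquad \Psi=N(C)\prod_j\frac{N(F_j)}{N(P_j)}.$$
For nondecreasing sequences $e$ and $z$, use the weights
$$\omega(P_j)=e_j+z_j,\qquad\omega(F_j)=e_{j+1}+z_j,\qquad\omega(C)=2.$$

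Row $(p,j)$ has $c_p$ and $q_j$ missing, mismatches $q_m$, and matches the rest. Up to a common constant, mismatching only $c_p$ among the missing cells has gain $e_p$. Mismatching only $q_j$ has gain $2-z_j$. We will arrange $e_p+z_j=2$ and $z_m\ge z_j+1$. Then mismatching neither loses at least 1. Mismatching both either gives the same counts as $c_p$ alone, or loses 2. So the gadget is binary.

Let $T=kL+k$. There are mediators $t=0,\dots,T$ and probes $i=1,\dots,kL$, with $x_{\ell,v}$ numbered $(\ell-1)k+v$. Each row has a left and a right index. Indices are at least three apart, and all left indices precede all right ones.

- For a mediator, $j$ is the left index and $p$ the right. As $t$ grows, left indices increase and right indices decrease. On each side, *slot $s$* is the space between mediators $s-1$ and $s$.
- For probe $i$, the index $p$ lies in left slot $i+k$, and $j$ lies in right slot $i$.

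Start with $e=z=1/2$, and raise $z$ by $\delta$ once in each left slot. At one step $j^*\to j^*+1$ between the sides, raise $e$ to $3/2-T\delta$ and $z$ to $3/2$. Raise $e$ by $\delta$ once in each right slot. After the last right index, raise $z$ to $5/2$. Every row now has $e_p+z_j=2$.

**Background and freeness.** Use tilts of the same form as the weights, with nondecreasing $\tilde e,\tilde z$ and arbitrary $\tau_C$. Then $\mu$ is nonincreasing along the chain, so the chain sets themselves, used as rows, realize it. This puts mass about $1/4$ on rows containing $C$, and about $1/2$ on $P_{j^*}$. Replacing part of the latter by $P_{j^*}\cup C$ gives the required $\mu(C)\approx1/2$.

The tilts favor $q_j$ over $c_p$ by $\tau_C-\tilde e_p-\tilde z_j$. When the rows are sorted by increasing $p$, their indices $j$ decrease. Every sequence is a sum of a nondecreasing and a nonincreasing sequence, so the gadget is free.

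**The quadratic part.** Let $x_i$ be the mass of probe $i$ that mismatches $q_j$. It is added to $P_p,\dots,P_j$ and to $C$. Let $y_t$ be the mass of mediator $t$ that mismatches $c_p$. It is added to $F_j,\dots,F_{p-1}$ and subtracted from $C$.

The matrix entry for two rows is the sum of $-u_S\omega_S^2$ over their common chain sets, plus $-4$ from $C$ for rows of the same kind and $+4$ otherwise. On the left, $P_j$ cancels $F_j$. On the right, $F_j$ cancels $P_{j+1}$. Put $f(t)=(1+t\delta)^2+(3-t\delta)^2$. The three central sets contribute $f(T)-4$. The entries are therefore:

| Pair | Entry |
|---|---|
| two probes | $f(T)-8$ |
| mediators $t,t'$ | $f(T)-8-f(\max(t,t'))$ |
| probe $i$, mediator $t$ | $\phi_i(t)=f(T)-(1+t\delta)^2[t\ge i+k]-(3-t\delta)^2[t\ge i]$ |

Change coordinates to $h=\sum_ty_t$ and $b_s=\sum_{t<s}y_t$ for $1\le s\le T$. Since $\phi_i(T)=0$, the terms involving mediators are
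$$-8h^2-\sum_s\alpha_sb_s^2+2\sum_{s,i}\beta_{s,i}b_sx_i.$$
Here $\alpha_s=f(s-1)-f(s)=4\delta(1+O(\delta))$ and $\beta_{s,i}=\phi_i(s-1)-\phi_i(s)$. Up to a factor $1+O(\delta)$, the values of $\beta_{s,i}$ are:

| $s<i$ | $s=i$ | $i<s<i+k$ | $s=i+k$ | $s>i+k$ |
|---|---|---|---|---|
| $0$ | $9$ | $-6\delta$ | $1$ | $-4\delta$ |

Maximizing over $h$ and $b$ gives $M_{ii'}=f(T)-8+\sum_s\beta_{s,i}\beta_{s,i'}/\alpha_s$. The diagonal is positive, and
$$M_{ii'}=\begin{cases}2-\frac{54+6+4}{4}+O(\delta)=-14+O(\delta)&\text{if }0<|i-i'|<k,\\[2pt] \frac9{4\delta}+O(1)&\text{if }|i-i'|=k,\\[2pt] 2-\frac{36+4}{4}+O(\delta)=-8+O(\delta)&\text{if }|i-i'|>k.\end{cases}$$
Lemma A.2 applies with $g=8$, $\rho=6$ and $\sigma=1$. ∎

### A.7 Uniform Paths and Falling Half Graphs

A *collider* of an oriented path is a vertex with two parents. Let $v_0,v_1,\dots$ be the other vertices, in order. A *link* $\{v_{i-1},v_i\}$ is *positive* if its ends are adjacent, and *negative* if a collider separates them.

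Our incomplete rows mismatch every collider and have no missing cell at either end of the path. Then (1) becomes
$$\Psi\propto\prod_{\text{links }e}N(e)^{\operatorname{sign}e}\prod_{v}N(v)^{u_v},\qquad u_v=-\tfrac12\sum_{e\ni v}\operatorname{sign}e,\tag{3}$$
where $v$ ranges over the inner non-colliders. Indeed, the exponent of $N(v)$ is 1 minus the number of positive links at $v$.

List the links and the vertices with $u_v\ne0$. A background exists whenever $\mu(v)\ge\mu(e)$ for all listed $v\in e$. To build it, for each level $y>0$ take the listed sets with $\mu\ge y$, make each connected piece a row, and integrate over $y$. At the lowest levels use the row $V$.

In this subsection, suppose there is a long stretch of links of equal sign. On it, $\Psi$ or $1/\Psi$ is proportional to $\prod N(e)/\prod N(v)$.

**The gadget.** Let $D=1/\delta$. Give vertices weight 1 and links weight $1+\delta$. The row *at $i$* is missing on $v_i,\dots,v_{i+D}$ and mismatches everything else. A matched run with $j$ links has gain $j\delta-1$. So the options match none or all of the missing cells.

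The inequalities $\mu(v)>\mu(e)$ are strict, so all tilts are allowed. The gadget is free because the sums of vertex tilts over consecutive windows can be prescribed successively.

The matrix entry for rows at distance $r\le D$ is
$$(D+1-r)-(1+\delta)^2(D-r)=1-\gamma(D-r),\qquad\gamma=2\delta+\delta^2.\tag{4}$$
It is zero for $r>D$.

**Falling half graphs give the same gadget.** In a falling half graph of order $m$, let $\mathrm{pa}(q_j)$ play the role of $v_j$, and $\mathrm{fa}(q_j)$ that of the link $\{v_j,v_{j+1}\}$, for $j\ge2$. A row mismatching exactly $c_{i-1}$ and $q_j$ matches precisely the sets of the interval from $v_i$ to $v_j$. Such rows and $V$ supply the background. Making $c_m$ missing in such a row gives two completions, which match that interval or no listed set. Neither matches $C$, so (G2) holds.

**The quadratic part.** Place probe $x_{\ell,v}$ at $2\ell D+2v-1$. For each $\ell=0,\dots,L$, place a block of mediators $y_0,\dots,y_k$, with $y_t$ at $(2\ell+1)D+2t$. For $D>2k$, distinct probe layers do not interact, and neither do distinct blocks.

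Consider one block, with the probe layer $x$ before it and $x'$ after it. An absent layer is zero. Put
$$h=\sum_ty_t,\qquad b_v=\sum_{t<v}y_t-\frac h2,\qquad a_v=x_v+2\sum_{v'>v}x_{v'},\qquad a'_v=x'_v+2\sum_{v'<v}x'_{v'}.$$
By (4), the terms involving the block are
$$-(1+\delta-\gamma k)h^2-4\gamma\sum_vb_v^2+2\sum_v\Bigl(\frac h2+b_v\Bigr)(x_v-\gamma a_v)+2\sum_v\Bigl(\frac h2-b_v\Bigr)(x'_v-\gamma a'_v).$$
Up to coefficients $O(\delta)$, their maximum over $h$ and $b$ is
$$\frac1{4\gamma}\sum_v(x_v-x'_v)^2-\frac12\sum_v(x_v-x'_v)(a_v-a'_v)+\frac14\bigl(|x|+|x'|\bigr)^2.$$

We have $\sum_vx_va_v=|x|^2$, and likewise for $x'$. So each neighboring block adds $-1/4+O(\delta)$ to the entry between distinct probes of a layer. Their direct entry (4) is $-1+O(\delta)$. Consecutive probes of a wire have entry $-1/(4\gamma)+O(1)$, and the diagonal is $1/(2\gamma)+O(1)$. Lemma A.2 applies with $g=0$, $\rho=3/2$ and $\sigma=-1$. ∎

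### A.8 All Other Paths

Let $n_1$ be the polynomial length needed in Appendix A.7. We may now assume that no $n_1$ consecutive links have equal sign.

**Step 1: a sliding-window problem.** We are given integer capacities $K_1,\dots,K_m$, integers $k$ and $T$, and a set of *hard* indices. Put $W_t=x_{t-k}+\dots+x_{t-1}$, with $x_t=K_t=0$ outside $1,\dots,m$. We ask for $x_t\in\{0,K_t\}$ such that $W_t=T$ at every hard $t$. The other indices in $1,\dots,m+k$ are *soft*.

We encode X3C with $k=3s$ and $T=n(n+1)/2$. Cut the positions into layers of length $k$, and make every window equal to a layer hard. A hard window straddling two layers says that the corresponding prefix sums of those layers agree. We can thus partition the $k$ columns into consecutive blocks and require each block sum to be preserved from one layer to the next.

1. For each triple $\{a,b,c\}$, use a block with capacities $(a+b+c,0,0)$ in the first layer and $(a,b,c)$ in the second. Its three occurrences are then selected together or not at all.
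2. Sort the occurrences by adjacent swaps, one per layer. A swap is a block with capacities $(a,b)$ followed by $(b,a)$, where $a\ne b$. All other blocks are singletons. The four subset sums of $\{a,b\}$ are distinct, so selections are preserved.
3. Make the occurrences of each element $a$ a block, followed by capacities $(a,0,\dots,0)$. This last layer sums to $T$ only if every element is selected exactly once.

The instance is solvable exactly when there is an exact cover, and all capacities are at most $T$. Finally, repeat each layer $R$ times, making all windows between copies hard. This changes neither solvability nor the number of soft indices.

**Step 2: the gadget.** A *unit* is a maximal set of non-colliders joined by positive links. In (3), the sets contained in an interior unit have total exponent 1. Color the units alternately *on* and *off*.

We select $m+k$ interior off-units with at least two vertices each, called *sites*. Let $g_t$ be the number of units between sites $t-1$ and $t$, with $g_1=0$. We want $g_t=O(kn_1)$ for soft $t$, and $g_t\ge H$ for hard $t$.

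Soft indices join the sites into clusters of at most $k$. By our assumption on signs, every segment of $O(kn_1)$ links, for a suitable constant, contains $2k$ units with at least two vertices. At least $k$ of them have the same parity. Take $2(m+k)$ such segments, separated by at least $H$ units. Half of them agree on the parity, which we call off. Use one of these segments per cluster. A path of polynomial length suffices.

Let $D=k+1$. Give weight $1+1/D$ to the listed sets inside sites, and weight 1 to the others. Row $i$ has mass $K_i$. It is missing on all non-colliders from site $i$ through site $i+k$. Elsewhere it matches exactly the on-units.

Call a positive link *violated* if exactly one of its ends is matched, and a negative link violated if both or neither are. With all weights 1, formula (3) shows that the gain is a constant minus half the number of violated links. The extra weight adds $1/D$ for a fully matched site, and at most zero for any other site.

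The completion that follows the coloring violates no link. Any other completion violates at least two and fully matches at most $D$ sites. So there is exactly one other option, which flips the entire missing interval. Non-options lose at least $1/D$.

Flipping changes the counts inside each covered unit by one. It also matches the two negative links at the ends of the interval, and no other negative link. Distinct rows use distinct end links. With $a=(1+1/D)^2\le3/2$, the quadratic part is therefore
$$\sum_t\bigl[\,2x_t^2-a(W_t+x_t)^2-g_tW_t^2\,\bigr].$$

A common tilt on the sets inside all sites raises all linear coefficients equally. A positive tilt on the link just before site $i$ lowers only the coefficient of $x_i$. Both preserve the background condition of Appendix A.7, so the gadget is free. Writing $w_t=W_t-T$, we may take
$$Q=\sum_t\bigl[-(2-a)\,x_t(K_t-x_t)-2a\,x_tw_t-(a+g_t)\,w_t^2\bigr].$$

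**Step 3: correctness.** Over the soft indices, the terms involving $w_t$ have total absolute value at most a polynomial $B$, independent of $R$ and $H$. So a solution of the window problem gives $Q\ge-B$.

Conversely, suppose $Q\ge-B-1$. At a hard index, the terms involving $w_t$ are at most
$$3T|w_t|-Hw_t^2\le\frac{9T^2}{2H}-\frac H2w_t^2.$$
For $H\ge5T^2(m+k)$ it follows that
$$\sum_tx_t(K_t-x_t)+H\sum_{t\text{ hard}}w_t^2\le4B+4.$$

Among the $R$ copies of any position, one is therefore within $(8B+8)/R$ of $0$ or of its capacity. Consecutive copies differ by $x_t-x_{t-k}=w_{t+1}-w_t$, where both indices are hard. Hence all $R$ copies lie within $2R\sqrt{(4B+4)/H}$ of each other.

Choose $R$ and then $H$ polynomially large, so that every $x_t$ is within $1/(4k)$ of an endpoint and every hard $|w_t|$ is at most $1/4$. Round each $x_t$ to its endpoint. Every hard window sum is now an integer within $1/2$ of $T$, so it equals $T$. The window problem is thus solvable.

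Together with Lemma A.1, Appendices A.4–A.8 cover all obstructions and prove Lemma 3.6. ∎

## B Missing Details in Section 4

### B.1 Proof of Theorem 4.2

The erased cells and one possible world form a certificate, so the problem is in NP. For hardness, take an X3C instance with $3q$ elements. Use a star with arcs from a center $z$ to one leaf per element, and budget $q$. The support is
$$\Psi=\frac{\prod_bN(z,b)}{N(z)^{3q-1}}.$$
Let $M$ be a sufficiently large constant multiple of $4q^2$.

Label 1 has one row matching everything and $M-1$ rows matching only $z$. For each triple, it also has a row matching only that triple's leaves.

Label 2 has $M^3$ rows, all matching $z$. Its counts $N(z,b)$ are $7M/4$ for one leaf, $2M$ for another, and $2M^2$ for the rest. Initially label 2 wins.

Alter at most $q$ cells, and let $\Pi=\prod_bN(z,b)$ for label 1. Up to factors $1+O(q^2/M)$, we have
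$$M^{3q-1}\Psi_1=\Pi,\qquad M^{3q-1}\Psi_2=\tfrac78\,8^q.$$

A row with $j\ge1$ alterations raises $\sum_bN(z,b)$ by at most $j+2\le3j$. The increase is $3j$ only when $j=1$ and the altered cell is $z$ in a triple's row. So the $3q$ nonnegative integer factors of $\Pi$ sum to at most $6q$.

If they all equal 2, then $\Pi=8^q$. Otherwise $\Pi\le\frac34\,8^q$. They all equal 2 exactly when the alterations select $q$ triples forming an exact cover. By the proof of Theorem 4.1, $q$ erasures suffice exactly in that case. ∎
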